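# Self-normalized Cramér type moderate deviations for high dimensional maxima beyond the $n^{1/6}$ range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1,\dots,T_p$ be the coordinatewise self-normalized sums of $n$ i.i.d. centered random vectors. Assume that the standardized coordinates have bounded $q$th moments, $q>2$, and that their pairwise correlations are bounded away from $1$. We prove that the mixed moments of order below $q$ determine $\mathbb P(\max_jT_j>x)$ up to a factor $1+o(1)$, uniformly for $p\ge1$ and $0\le x\le o(n^{1/2-1/q})$. When $q=4$ and all mixed third moments vanish, Gaussian approximation holds up to $o(n^{1/4})$. When the coordinates are uncorrelated and $q\le6$, we prove, with no condition on skewness, that
$$\frac{\mathbb P(\max_{j}T_j>x)}{1-\prod_{j}\mathbb P(T_j\le x)}\to1$$
uniformly for $p\ge1$ and $0\le x\le o(n^{1/2-1/q})$. These ranges are sharp for the stated classes of distributions, and the last relation can fail at $x=n^{1/3}$ even for bounded symmetric vectors. Under six moments and weak correlation, we obtain a skewness-corrected $t$-test that is valid for $\log p=o(n^{1/2})$.

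*Key words and phrases.* Self-normalized sums, moderate deviations, moment matching, Poisson approximation.

## 1. Introduction

Consider i.i.d. centered random vectors $X_1,\dots,X_n$ in $\mathbb R^p$ with correlation matrix $R=(\rho_{jl})$, and let $Z\sim\mathcal N(0,R)$. We study the upper tail of the largest of the self-normalized sums
$$T_j=T_j(X)=\frac{\sum_{i=1}^nX_{ij}}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad 1\le j\le p,$$
where $0/0=0$.

For standardized sums, high dimensional Gaussian approximation of the maximum goes back to Chernozhukov, Chetverikov and Kato [5]. Self-normalization makes relative error estimates possible under polynomial moments. For $p=1$ and a finite $q$th moment, $2<q\le3$, Shao [16] and Jing, Shao and Wang [11] showed that $\mathbb P(T_1>x)\sim1-\Phi(x)$ for $0\le x\ll n^{1/2-1/q}$. Under the same marginal moment condition and $R=I_p$, Qiu, Chen and Shao [14] proved that
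$$\frac{\mathbb P(\max_jT_j>x)}{\mathbb P(\max_jZ_j>x)}\to1\quad\text{uniformly for }p\ge1\text{ and }0\le x\ll n^{1/2-1/q}.\tag{1.1}$$
They also treated certain weakly correlated vectors for $x\to\infty$, and conjectured (1.1) for every $R$.

The conjecture is false in general; see the counterexamples of Wu described in [4, Section 1.1]. Chernozhukov and Chetverikov [4] proved it when the correlations are bounded away from $1$. Su and Zhao [19] determined the worst-case absolute error over rectangles as a function of this gap. In both works, moments beyond the third do not enlarge the range. It remains $x\ll n^{1/6}$, which for critical values of tests means $\log p\ll n^{1/3}$.

The obstruction is skewness. For one standardized coordinate with a finite fourth moment,
$$\mathbb P(T_1>x)\sim(1-\Phi(x))\exp\Big(-\frac{x^3\,\mathbb EX_{11}^3}{3\sqrt n}\Big),\qquad 0\le x\ll n^{1/4};\tag{1.2}$$
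see Wang [21] and Gao, Shao and Shi [10]. Edgeworth expansions for high dimensional self-normalized sums are studied in [22, 23].

The closest multivariate result past the barrier that we know of concerns standardized sums. Chernozhukov, Chetverikov, Kato and Koike [6] showed that a correlation gap and vanishing third moments give Gaussian approximation over rectangles for $\log p\ll n^{1/2}$. They assume bounded observations or conditions such as moments of $\max_j|X_{ij}|$. Their result does not transfer to $T_j$ by a uniform bound on the denominators, because that step itself costs $x^3/\sqrt n$.

Our purpose is to describe $\mathbb P(\max_jT_j>x)$ beyond $n^{1/6}$, uniformly in $p$, using only bounded marginal $q$th moments and a correlation gap. There are three results.

* For every $q>2$, two laws with the same mixed moments of order below $q$ have equivalent tails for $x\ll n^{1/2-1/q}$. This range approaches $n^{1/2}$ as $q$ grows.
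* If the mixed third moments vanish, (1.1) holds for all $q\le4$.
* In the uncorrelated setting of [14], the maximum behaves as if the coordinates were independent for $x\ll n^{1/2-1/q}$, $q\le6$, whatever the skewness. The limit $n^{1/3}$ cannot be passed.

The proofs use several known devices.

* We smooth by the method of mixtures (see [8]), applied to the variational formula for $T_j$ used by Shao [15].
* We replace observations one at a time inside a partition function, as in [3]. Higher order moment matching for maxima appears in [9].
* Exponential smoothing under a gap is used in [4, 6], and [6] observes that the gap controls the curvature of the log-sum-exp function.
* The integration by parts and the martingale decomposition below are borrowed from spin glasses [20] and directed polymers [2, 7].
* The inclusion–exclusion scheme follows [1, 14].

Two steps carry us past $n^{1/6}$. The first is a smoothing theorem proved directly for non-Gaussian data in the whole range $x\ll\sqrt n$. The second is the use of Bessel's inequality to discard the leading interactions between coordinates.

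Section 2 states the theorems and Section 3 gives the test. Section 4 derives these results from auxiliary statements, which are proved in Sections 5 and 6.

## 2. Main results

We write $a\ll b$ if $a/b\to0$, and $a\sim b$ if $a/b\to1$. A limit is uniform if it holds along every sequence of dimensions, laws and thresholds that satisfies the stated conditions with fixed constants. Since $T_j$ is scale invariant, we standardize the coordinates. For constants $q>2$, $\gamma\ge1$ and $0\le\rho_0<1$, our conditions are
$$\mathbb EX_{1j}=0,\qquad \mathbb EX_{1j}^2=1,\qquad \mathbb E|X_{1j}|^q\le\gamma\qquad(1\le j\le p)\tag{2.1}$$
and
$$\rho_{jl}\le\rho_0\qquad(j\ne l).\tag{2.2}$$
The matrix $R$ may be singular.

Given a second i.i.d. sample $Y_1,\dots,Y_n$, put
$$\Delta_k=\max_{j_1,\dots,j_k}\big|\mathbb EX_{1j_1}\cdots X_{1j_k}-\mathbb EY_{1j_1}\cdots Y_{1j_k}\big|,$$
where indices may repeat, and
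$$\delta_n(x)=\sum_{3\le k<q}\Delta_k\frac{(1+x)^k}{n^{k/2-1}}+\frac{(1+x)^q}{n^{q/2-1}}.$$

**Theorem 2.1.** *Let $X_1$ and $Y_1$ satisfy (2.1) and (2.2) with the same correlation matrix. For every $\varepsilon>0$ there is $C=C(\varepsilon,q,\gamma,\rho_0)$ such that, for all $n,p\ge1$ and all $x\ge0$ with $1+x\le\sqrt n/C$,*
$$\left|\log\frac{\mathbb P(\max_jT_j(X)>x)}{\mathbb P(\max_jT_j(Y)>x)}\right|\le\varepsilon+C\delta_n(x).\tag{2.3}$$
*In particular, if all mixed moments of order below $q$ agree, the ratio tends to $1$ uniformly for $p\ge1$ and $0\le x\ll n^{1/2-1/q}$.*

**Theorem 2.2.** *Assume (2.1) and (2.2) with $2<q\le4$, and define $\delta_n(x)$ with $Y_1\sim\mathcal N(0,R)$. Then (2.3) holds, in the same range, with $\mathbb P(\max_jZ_j>x)$ as the denominator. In particular, (1.1) holds for $3<q\le4$ whenever $\mathbb EX_{1j}X_{1l}X_{1m}=0$ for all $j,l,m$.*

**Remark 2.1.** For $q\le3$ the sum in $\delta_n(x)$ is empty, and Theorem 2.2 recovers (1.1) under a gap, which is due to [4]. For $q=4$, exact cancellation is not needed: (1.1) holds as soon as $\Delta_3x^3/\sqrt n+x^4/n\to0$. We do not quantify the dependence of $C$ on $\varepsilon$. The gain is therefore in the range of $x$, and we claim no rate of convergence.

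For weakly correlated coordinates, no mixed moment beyond the second has to be known. Suppose that, for constants $s\ge1$ and $A\ge1$,
$$\max_{j}\sum_{l=1}^p|\rho_{jl}|^s\le A.\tag{2.4}$$

**Theorem 2.3.** *Assume (2.1), (2.2) and (2.4) with $2<q\le6$. Then*
$$\frac{\mathbb P(\max_jT_j>x)}{1-\prod_{j=1}^p\mathbb P(T_j\le x)}\to1\tag{2.5}$$
*uniformly for $p\ge1$ and $1\ll x\ll n^{1/2-1/q}$. If $R=I_p$, then (2.5) holds uniformly for $p\ge1$ and $0\le x\ll n^{1/2-1/q}$.*

The marginal probabilities in (2.5) are evaluated in (4.6) below. With four moments they take the form (1.2).

**Corollary 2.1.** *Assume (2.1), (2.2) and (2.4) with $q=4$, and let $\kappa_j=\mathbb EX_{1j}^3$. Uniformly for $p\ge1$ and $1\ll x\ll n^{1/4}$,*
$$\mathbb P\Big(\max_jT_j>x\Big)\sim1-\exp\Big\{-(1-\Phi(x))\sum_{j=1}^pe^{-\kappa_jx^3/(3\sqrt n)}\Big\}.\tag{2.6}$$

**Remark 2.2.** For $q\le3$ we have $\mathbb P(T_j>x)\sim1-\Phi(x)$ in the stated range, so Theorem 2.3 contains Theorems 2.1 and 2.3 of [14]. Condition (2.4) with $s=2$ is their condition (2.11). Their conditions (2.5), (2.12) and (2.13) are not needed.

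**Remark 2.3.** If $|\rho_{jl}|\le\rho_0$ for $j\ne l$, all the above results hold for absolute maxima, by passing to the $2p$-vector $(X_1,-X_1)$. In (2.6) the summands become $2\cosh(\kappa_jx^3/(3\sqrt n))$.

**Theorem 2.4.** *Let $q>2$ and $x=n^{1/2-1/q}$. The laws below may depend on $n$, and they satisfy (2.1) with a fixed $\gamma$.*

*(i) There are two symmetric laws on $\mathbb R$, with equal moments of all orders below $q$, for which $\mathbb P(T_1(X)>x)/\mathbb P(T_1(Y)>x)$ has a limit different from $1$.*

*(ii) If $q\le6$, there are dimensions $p=p_n$ and centrally symmetric laws with $R=I_p$ for which the ratio in (2.5) has upper limit less than $1$. For $q=6$ the coordinates can be taken uniformly bounded.*

Part (i) shows that the range $x\ll n^{1/2-1/q}$ is sharp in Theorem 2.1. It is also sharp in Theorem 2.2, since at least one of the two laws must violate (1.1). Part (ii) shows that Theorem 2.3 is sharp, and that no further moment assumption extends it to $x=n^{1/3}$.

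## 3. A skewness-corrected one-sample $t$-test

Let the $X_i$ have mean $\mu$, and let $\mathsf t_j$ be Student's statistic for coordinate $j$. To test $\mu=0$, [14] compares $\max_j\mathsf t_j^2-2\log p+\log\log p$ with a Gumbel quantile, and justifies this for $\log p\ll n^{1/3}$ under third moments. That skewness causes a phase transition at this scale is known from Liu and Shao [13]. Corollary 2.1 identifies the missing centering. Let $\kappa_j$ be the skewness of coordinate $j$, and put
$$c_p=\frac1p\sum_{j=1}^p\cosh\Big(\frac{\kappa_j(2\log p)^{3/2}}{3\sqrt n}\Big).$$
Form $m=\lceil16\log p\rceil$ disjoint blocks of $\lfloor n/m\rfloor$ observations. Let $\hat\kappa_j$ be a median of the $m$ within-block sample skewnesses of coordinate $j$. Define $\hat c_p$ by substituting $\hat\kappa_j$ for $\kappa_j$.

**Proposition 3.1.** *Let $\mu=0$. Suppose that the standardized coordinates satisfy (2.1) with $q=4$, that (2.4) holds, and that $|\rho_{jl}|\le\rho_0<1$ for $j\ne l$. If $p\to\infty$ and $\log p\ll n^{1/2}$, then for every $y\in\mathbb R$,*
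$$\mathbb P\Big(\max_j\mathsf t_j^2\le2\log p-\log\log p+2\log c_p+y\Big)\to\exp(-\pi^{-1/2}e^{-y/2}).$$
*If (2.1) holds with $q=6$, then $c_p$ may be replaced by $\hat c_p$.*

Under six moments, adding $2\log\hat c_p$ to the critical value thus gives the nominal level for $\log p\ll n^{1/2}$. Under the conditions of the proposition, the uncorrected test has the nominal level if and only if $c_p\to1$.

## 4. Proof of main results

Unless stated otherwise, we work along a sequence of laws satisfying (2.1) and (2.2), with
$$x\to\infty,\qquad\theta:=x/\sqrt n\to0.\tag{4.1}$$
Thus $n\theta^2=x^2$. Terms $o(\cdot)$ are uniform in the coordinates. Constants $C$ may depend on fixed parameters such as $K,\beta,k$ below, but not on $n,p,x$. Let $\xi=(\xi_1,\dots,\xi_p)$ be a generic observation, and put
$$W_j=\frac1{\sqrt n}\sum_iX_{ij},\qquad V_j^2=\frac1n\sum_iX_{ij}^2,\qquad g(y)=y-\frac{y^2}2,\qquad\tau=\min(q,3)-2.$$
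Two facts are used in Taylor expansions without further mention. First, $e^{tg}$ and each of its derivatives are bounded on $\mathbb R$, uniformly for $t$ in compact subsets of $(0,\infty)$. Second,
$$\mathbb E\min(|\theta\xi_j|^2,|\theta\xi_j|^3)\le\gamma\theta^{2+\tau}=o(\theta^2).$$

The first tool is a smooth substitute for the indicator of $\{\max_jT_j>x\}$. Fix $K,\beta\ge1$, and let $L=K+3$ and $\mathcal C=[1/(2L),3]$. Define
$$H_j(c)=\sum_{i=1}^ng(c\theta X_{ij})-\frac{x^2}2,\qquad M_j=x\sqrt\beta\int_{\mathcal C}e^{\beta H_j(c)}\,dc,\qquad\Psi(X)=\frac{\sum_jM_j}{1+\sum_jM_j}.$$
Define $\Psi(Z)$ in the same way from $H_j(c)=cxZ_j-c^2x^2/2-x^2/2$.

**Theorem 4.1.** *If $\log p\le Kx^2$, then*
$$\limsup\left|\frac{\mathbb P(\max_jT_j>x)}{\mathbb E\Psi(X)}-1\right|\le\frac{12L^3(L+7)}{(1-\rho_0)\beta}.$$
*The same bound holds for $\mathbb P(\max_jZ_j>x)/\mathbb E\Psi(Z)$.*

**Proposition 4.1.** *In the setting of Theorem 2.1, eventually $|\log(\mathbb E\Psi(X)/\mathbb E\Psi(Y))|\le C\delta_n(x)$. In the setting of Theorem 2.2, the same holds with $\Psi(Z)$ in place of $\Psi(Y)$.*

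**Proposition 4.2.** *There is $K_0=K_0(\rho_0)\ge1$ such that, if $\log p\ge K_0x^2$, then $\mathbb P(\max_jT_j>x)\to1$ and $\mathbb P(\max_jZ_j>x)\to1$.*

The second tool is an exact formula for joint tails. For one coordinate it is a saddlepoint approximation of the kind studied in [12].

**Theorem 4.2.** *Let $p=k$ be fixed and $R\to I_k$. Let $t_j\to1$ and $b_j/\theta\to1$. Put $F=\prod_je^{t_jg(b_j\xi_j)}$ and $d\mathbb Q=F\,d\mathbb P/\mathbb EF$. Suppose that, for each $j$,*
$$\mathbb E_{\mathbb Q}(b_j\xi_j-\theta^2)=o(x/n),\qquad\mathbb E_{\mathbb Q}(b_j^2\xi_j^2-\theta^2)=o(x/n).\tag{4.2}$$
*Then*
$$\mathbb P\Big(\min_jT_j>x\Big)\sim(\mathbb EF)^n\prod_{j=1}^k\frac{e^{-t_jx^2/2}}{x\sqrt{2\pi}},\tag{4.3}$$
*and both sides equal $e^{-(k/2+o(1))x^2}$.*

**Lemma 4.1.** *For small $\theta$ and each $j$, there are $t_j,b_j$ with $|t_j-1|+|b_j/\theta-1|\le C\theta^\tau$ such that $f_j=e^{t_jg(b_j\xi_j)}$ satisfies*
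$$\mathbb E(b_j\xi_j-\theta^2)f_j=\mathbb E(b_j^2\xi_j^2-\theta^2)f_j=0.\tag{4.4}$$

**Lemma 4.2.** *Let $\chi(y)=y\mathbf 1\{|y|\le1\}$ and $B_j=\sum_i\chi(\theta X_{ij})$. For fixed $\eta\in(0,1/2]$ and $K'>0$, eventually $\mathbb Ee^{B_j}\le e^{x^2}$ and $\mathbb P(V_j<1-\eta)\le e^{-K'x^2}$. Moreover, for index sets $J$ of fixed size and fixed $u_j\in[0,1]$, $v_j\ge0$,*
$$\mathbb P(T_j>x,\ V_j\ge v_j\text{ for all }j\in J)\le\exp\Big\{-x^2\Big(\sum_{j\in J}u_j(v_j\vee1)-\frac12\sum_{j,l\in J}u_ju_l\rho_{jl}+o(1)\Big)\Big\}.\tag{4.5}$$

Theorem 4.2 with $k=1$ and Lemma 4.1 give, uniformly in $j$,
$$P_j:=\mathbb P(T_j>x)\sim\frac{(\mathbb Ef_j)^ne^{-t_jx^2/2}}{x\sqrt{2\pi}}=e^{-(1/2+o(1))x^2}.\tag{4.6}$$

### 4.1. Proof of Theorems 2.1 and 2.2

Suppose that the assertion fails for some $\varepsilon>0$. Then there is a sequence of examples, indexed by $m$, with $1+x\le\sqrt n/m$, in which (2.3) fails with $C=m$. After passing to a subsequence, one of four cases occurs.

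*Case 1: $x$ and $p$ are bounded.* We may assume that $p$ is constant and that $R$ and $x$ converge. By Lyapunov's central limit theorem and the law of large numbers, both probabilities converge to the same positive Gaussian probability. Here we use that the Gaussian maximum has no atoms.

*Case 2: $x$ is bounded and $p\to\infty$.* Apply Proposition 4.2 at a threshold $x'\ge x$ that tends to infinity slowly enough. Both probabilities tend to $1$.

*Case 3: $x\to\infty$ and $\log p\ge K_0x^2$.* Again both probabilities tend to $1$.

*Case 4: $x\to\infty$ and $\log p\le K_0x^2$.* Take $K=K_0$, and take $\beta$ large in terms of $\varepsilon$ and $\rho_0$. By Theorem 4.1 and Proposition 4.1, the left side of (2.3) is eventually at most $\varepsilon+C\delta_n(x)$, with $C$ independent of $m$.

Each case contradicts the choice of the sequence. ∎

### 4.2. Proof of Theorem 2.3 and Corollary 2.1

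If $R=I_p$ and $x$ is bounded, apply Theorem 2.1 with $Y_1$ having independent coordinates and the same marginals as $X_1$. It remains to treat (4.1) with $n\theta^q\to0$.

Put $\lambda=\sum_jP_j$. Since $\max_jP_j\to0$, it suffices to prove $\mathbb P(\max_jT_j>x)\sim1-e^{-\lambda}$. Assume first that $\lambda$ is bounded. We show that, for each fixed $k\ge2$,
$$\Sigma_k:=\sum_{|J|=k}\mathbb P\Big(\min_{j\in J}T_j>x\Big)=\frac{\lambda^k}{k!}+o(\lambda).\tag{4.7}$$

*Step 1: decomposition of the tilts.* Take $f_j$ from Lemma 4.1. Put $\bar f_j=f_j/\mathbb Ef_j$, $\alpha_j=t_jb_j/\mathbb Ef_j$ and $F_I=\prod_{j\in I}\bar f_j$. Define
$$r_j=\bar f_j-1-\alpha_j\xi_j,\qquad\psi_j'=(b_j\xi_j-\theta^2)\bar f_j,\qquad\psi_j''=(b_j^2\xi_j^2-\theta^2)\bar f_j.$$
These three variables are centered. For $|I|\le k$ we have $F_I\le C$, and $\|F_I-1\|_2$, $\|\psi'_j\|_2$ and $\|\psi''_j\|_2$ are all $O(\theta)$.

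With $y=b_j\xi_j$, the variable $r_j\,\mathbb Ef_j$ is the centered version of $f_j-1-t_jy$, and
$$|f_j-1-t_jy|\le C|t_j-1|\min(y^2,|y|)+C\min(|y|^3,|y|).$$
Since $q\le6$, it follows that
$$\|r_j\|_2^2\le C\theta^{2\tau+\min(q,4)}+C\theta^q\le C\theta^q.\tag{4.8}$$

*Step 2: regular sets.* Call a $k$-set $J$ *regular* if
$$|\mathbb E\xi_l\zeta|\le x^{-3}(\operatorname{Var}\zeta)^{1/2}\tag{4.9}$$
for all distinct $j,l\in J$, all $I\subset J\setminus\{l\}$, and all $\zeta\in\{\xi_j,\ F_I,\ r_jF_I,\ \psi_j'F_I,\ \psi_j''F_I\}$.

Let $J$ be regular, $j\in J$, $I\subset J\setminus\{j\}$ and $\psi\in\{r_j,\psi'_j,\psi''_j\}$. Put $I_l=\{m\in I:m<l\}$, and telescope:
$$F_I-1=\sum_{l\in I}(\alpha_l\xi_l+r_l)F_{I_l}.$$
Using $\mathbb E\psi=0$, (4.8) and (4.9), we get
$$|\mathbb E\psi F_I|\le C\|\psi\|_2(\theta x^{-3}+\theta^{q/2}).\tag{4.10}$$
Consequently
$$\mathbb EF_{I\cup\{j\}}-\mathbb EF_I=\alpha_j\mathbb E\xi_jF_I+\mathbb Er_jF_I=O(\theta^2x^{-3}+\theta^q)=o(1/n),$$
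so $(\mathbb EF_J)^n\to1$.

For $\psi=\psi_j'$ or $\psi''_j$, the right side of (4.10) is
$$O(\theta^2x^{-3}+\theta^{1+q/2})=O\big(x^{-2}+(n\theta^q)^{1/2}\big)\,x/n=o(x/n).$$
With $I=J\setminus\{j\}$ this gives (4.2). Also $|\rho_{jl}|\le x^{-3}$ for distinct $j,l\in J$. Theorem 4.2 and (4.6) now yield, uniformly over regular $J$,
$$\mathbb P\Big(\min_{j\in J}T_j>x\Big)\sim\prod_{j\in J}P_j.\tag{4.11}$$

*Step 3: irregular sets.* For any square integrable $\zeta$, Bessel's inequality takes the form
$$\sum_{l=1}^p(\mathbb E\xi_l\zeta)^2\le\|R\|\operatorname{Var}\zeta.$$
It follows by applying Cauchy–Schwarz to the covariance of $\zeta$ with $\sum_l(\mathbb E\xi_l\zeta)\xi_l$. By (2.4) and Hölder's inequality, $\|R\|\le\max_j\sum_l|\rho_{jl}|\le Ap^{1-1/s}$. Each $\zeta$ in (4.9) is determined by $J\setminus\{l\}$, and violates (4.9) for at most $x^6\|R\|$ values of $l$. Hence there are at most $Cx^6p^{k-1/s}$ irregular sets.

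By (4.6) and the boundedness of $\lambda$, for each fixed real $d\ge1$,
$$p^de^{-dx^2/2}\le\lambda e^{o(x^2)}.\tag{4.12}$$
Taking $d=k-1/s$ shows that the sum of $\prod_{j\in J}P_j$ over irregular sets is $o(\lambda)$.

Next put $c_0=1/(1+\rho_0)-1/2>0$ and $\eta=k^{-2}\min\{c_0,1/(2s)\}$. Join $j\ne l$ by an edge when $\rho_{jl}>\eta$. By (2.4), this graph has bounded degrees.

If an irregular $J$ contains no edge, then (4.5) with $u_j=1$ and $v_j=0$ bounds its joint tail by $\exp\{-(k/2-1/(4s)+o(1))x^2\}$. By (4.12), these sets contribute at most $\lambda e^{-(1/(4s)+o(1))x^2}=o(\lambda)$.

There are at most $Cp^d$ sets $J$ whose induced graph has $d<k$ components. For such a set, take $u_j=1/(1+\rho_0)$ at the two ends of one edge. Take $u_j=1$ at one vertex of each other component, and $u_j=0$ elsewhere. Then (4.5) bounds the joint tail by
$$\exp\Big\{-\Big(\frac{d-1}2+\frac1{1+\rho_0}-\frac{k^2\eta}2+o(1)\Big)x^2\Big\}\le e^{-(d/2+c_0/2+o(1))x^2}.$$
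By (4.12), these sets also contribute $o(\lambda)$. Finally, $\sum_{|J|=k}\prod_{j\in J}P_j=\lambda^k/k!+o(\lambda)$ because $\max_jP_j\to0$. Together with (4.11), this proves (4.7).

*Step 4: conclusion.* Pass to a subsequence along which $\lambda$ converges in $[0,\infty]$.

* If $\lambda\to0$, use $\lambda-\Sigma_2\le\mathbb P(\max_jT_j>x)\le\lambda$.
* If $\lambda\to\lambda_\infty\in(0,\infty)$, the Bonferroni inequalities and (4.7) give the limit $1-e^{-\lambda_\infty}$.
* If $\lambda\to\infty$, apply the previous case to subsets of coordinates whose total $\sum P_j$ tends to an arbitrarily large constant. The probability then tends to $1$.

This proves Theorem 2.3.

For the corollary, $q=4$ gives $t_j=1+O(\theta)$ and $b_j=\theta+O(\theta^2)$. Therefore
$$\log\mathbb Ef_j=\frac{(t_j^2-t_j)b_j^2}2+\Big(\frac{t_j^3}6-\frac{t_j^2}2\Big)b_j^3\kappa_j+O(\theta^4)=\frac{(t_j-1)\theta^2}2-\frac{\kappa_j\theta^3}3+O(\theta^4).$$
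Substitution in (4.6) gives (1.2) uniformly in $j$, and (2.6) follows. ∎

### 4.3. Proof of Theorem 2.4

Here $\theta^q=1/n$.

(i) The function $e^{-y^2/2}\cosh y$ is not a polynomial. Hence some finitely supported signed measure annihilates all polynomials of degree below $q$, but not this function. Symmetrize that measure and normalize its positive and negative parts. This gives symmetric probability measures $\nu_1,\nu_2$ with equal moments of order below $q$ and $\int e^g\,d(\nu_1-\nu_2)\ne0$.

With probability $1/n$, let $X_1$ be $\theta^{-1}$ times a draw from $\nu_1$. Otherwise let it be $\pm\omega_0$ with equal probabilities, where $\omega_0$ makes the variance one. Define $Y_1$ likewise from $\nu_2$. The moments of order below $q$ agree, and the $q$th moments are bounded.

Take the tilt $f$ of Lemma 4.1 for $Y_1$. Expectations of bounded functions under the two laws differ by $O(1/n)$, so (4.2) holds for both. By (4.3), the logarithm of the ratio of the tails is
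$$n\log\frac{\mathbb Ef(X_1)}{\mathbb Ef(Y_1)}+o(1)\to\int e^g\,d(\nu_1-\nu_2)\ne0.$$

(ii) Let $\xi_j=\omega\zeta_j$, where the $\zeta_j$ are i.i.d., standardized and independent of $\omega$, and $\mathbb E\omega^2=1$. Then $R=I_p$. In the notation of Section 4.2, put $h=\mathbb E(\bar f_1\mid\omega)$. This variable is bounded and has mean one. We choose the laws so that
$$n\,\mathbb E(h-1)^2\to\sigma^2\in(0,\infty).\tag{4.13}$$

For $q<6$, let $\zeta_j$ be random signs. Let $\omega=1/\theta$ with probability $1/n$, and let $\omega$ be a positive constant otherwise. Then $\mathbb E|\xi_j|^q\le2$. On the rare event, $h\to e^{-1/2}\cosh1\ne1$. On its complement $h=1+O(1/n)$, because $\mathbb Eh=1$. This gives (4.13).

For $q=6$, let $\omega$ be a random sign, and let $\zeta_j$ have a fixed bounded law with third moment $\kappa\ne0$. Taylor expansion gives $h=1-(1+o(1))\omega\kappa\theta^3/3$. So (4.13) holds with $\sigma^2=\kappa^2/9$.

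In both cases $\|\psi_1'-b_1\xi_1\|_2+\|\psi_1''\|_2=o(\theta)$ and $\mathbb E(\xi_1\mid\omega)=0$. For $\psi\in\{\psi'_1,\psi''_1\}$ and $k\in\{2,3\}$, conditional independence therefore gives
$$|\mathbb E\psi\bar f_2\cdots\bar f_k|=\big|\mathbb E[\mathbb E(\psi\mid\omega)(h^{k-1}-1)]\big|=o(\theta/\sqrt n)=o(x/n).$$
Theorem 4.2 applies and gives $\mathbb P(\min_{j\le k}T_j>x)\sim P_1^k(\mathbb Eh^k)^n$. By (4.13), $(\mathbb Eh^2)^n\to e^{\sigma^2}$ and $(\mathbb Eh^3)^n\le C$.

Take $p=\lfloor\lambda/P_1\rfloor$ with $\lambda>0$ fixed. Bonferroni's inequality yields
$$\limsup\mathbb P\Big(\max_jT_j>x\Big)\le\lambda-e^{\sigma^2}\lambda^2/2+C\lambda^3.$$
For small $\lambda$ this is less than $1-e^{-\lambda}$, which is the limit of the denominator in (2.5). ∎

### 4.4. Proof of Proposition 3.1

Put $a=(2\log p)^{1/2}\ll n^{1/4}$, and let $x^2=a^2-\log\log p+2\log c_p+y+o(1)$. Since $0\le\log c_p\le Ca^3/\sqrt n$, we have $x\sim a$ and
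$$|x^3-a^3|/\sqrt n\le C(a\log a/\sqrt n+a^4/n)\to0.$$
The function $\log\cosh$ is $1$-Lipschitz. Hence
$$(1-\Phi(x))\sum_j2\cosh\Big(\frac{\kappa_jx^3}{3\sqrt n}\Big)\sim2pc_p(1-\Phi(x))\to\pi^{-1/2}e^{-y/2}.$$
Moreover, $\mathsf t_j^2>z$ if and only if $T_j^2>nz/(n-1+z)$, and this threshold is $z+o(1)$ when $z=O(a^2)$. The first claim now follows from Corollary 2.1 and Remark 2.3.

Let $q=6$. By Chebyshev's inequality for the first three empirical moments, each block skewness lies within $C\sqrt{m/n}$ of $\kappa_j$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-m/8}\le p^{-2}$. Thus $\max_j|\hat\kappa_j-\kappa_j|=O_P(a/\sqrt n)$, and $|\log\hat c_p-\log c_p|=O_P(a^4/n)=o_P(1)$. ∎

## 5. Proof of Theorems 4.1 and 4.2

The proof of Theorem 4.1 uses (4.6). The proof of Theorem 4.2, on which (4.6) rests, uses only Lemma 4.2.

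### 5.1. Proof of Theorem 4.1

Write $\Psi=\Psi(X)$ and
$$w_j=\frac{M_j}{1+\sum_lM_l},\qquad\Gamma=\sum_jw_j(1-w_j),$$
so that $\Psi=\sum_jw_j$.

*Step 1: the smoothing error is bounded by $\Gamma$.* Let $G$ be the event that, for every $j$, we have $V_j\ge1/2$, and $V_j\le L$ whenever $T_j>x$. By Lemma 4.2 and $p\le e^{Kx^2}$, we have $\mathbb P(G^c)=o(e^{-x^2})$. Observe that
$$H_j(c)=cx(W_j-xV_j)-x^2(cV_j-1)^2/2.$$
Work on $G$. If $T_j\le x$, then $M_j\le\sqrt{2\pi}/V_j\le6$. If $T_j>x$, the interval $\{c:|cV_j-1|\le1/(x\sqrt\beta)\}$ lies in $\mathcal C$ once $x\ge2$. Integrating over it gives $M_j\ge2e^{-1/2}/V_j\ge1/L$.

Thus, if $\max_jT_j\le x$, every $w_j$ is at most $6/7$, and $\Psi\le7\Gamma$. If $\max_jT_j>x$, then $\Psi\ge1/(L+1)$, and
$$1-\Psi\le(L+1)\Psi(1-\Psi)\le(L+1)\Gamma.$$
It follows that
$$\Big|\mathbb P\Big(\max_jT_j>x\Big)-\mathbb E\Psi\Big|\le(L+7)\mathbb E\Gamma+o(e^{-x^2}).\tag{5.1}$$

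*Step 2: removing one observation.* On pairs $\sigma=(j,c)\in\{1,\dots,p\}\times\mathcal C$, define the random measure
$$w(d\sigma)=\frac{x\sqrt\beta\,e^{\beta H_j(c)}\,dc}{1+\sum_lM_l}.$$
Its total mass is $\Psi<1$.

Fix $i$. Define $w^{(i)},w_j^{(i)},\Psi^{(i)},\Gamma^{(i)}$ by omitting the $i$th summand from every $H_j(c)$. Write $\langle\cdot\rangle$ for integration against $w^{(i)}$, and $\mathbb E_i$ for expectation over $X_i$ alone. Put
$$h_\sigma=e^{\beta g(c\theta X_{ij})}-1,\qquad U=\langle h\rangle>-1.$$
Directly from the definitions,
$$(1+U)\,w(d\sigma)=(1+h_\sigma)\,w^{(i)}(d\sigma),\qquad 1-\Psi=\frac{1-\Psi^{(i)}}{1+U}.\tag{5.2}$$
In particular, $w-w^{(i)}=h\,w^{(i)}-Uw$ has total variation at most $2\langle|h|\rangle$. Since $\mathbb E_i|h_\sigma|\le C\theta$, and $z(1-z)$ is $1$-Lipschitz on $[0,1]$,
$$\mathbb E|\Psi-\Psi^{(i)}|+\mathbb E|\Gamma-\Gamma^{(i)}|\le C\theta\,\mathbb E\Psi^{(i)}.\tag{5.3}$$

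*Step 3: approximate integration by parts.* Consider $D=\int cB_j\,w(d\sigma)$. Then $D=\sum_iD_i$, where $D_i=\int u_\sigma\,w(d\sigma)$ and $u_\sigma=c\chi(\theta X_{ij})$. Note that $|D_i|\le3$.

By (5.2), $(1+U)D_i=N$, where $N=\langle u\rangle+\langle uh\rangle$. Iterating $D_i=N-UD_i$ gives $D_i=N-NU+NU^2-D_iU^3$. Both $|u_\sigma|$ and $|h_\sigma|$ are at most $Ca_j$, where $a_j=1\wedge|\theta X_{ij}|$. Since $w^{(i)}$ has mass at most one, Hölder's inequality gives
$$\big|D_i-\langle u\rangle-\langle uh\rangle+\langle u\rangle\langle h\rangle\big|\le C\langle a_j^3\rangle.$$

We have $\mathbb E_ia_j^3=o(\theta^2)$ and $\mathbb E_iu_\sigma=o(\theta^2)$. In $L^2$, the variables $u_\sigma$ and $h_\sigma$ differ by $o(\theta)$ from $c\theta X_{ij}$ and $\beta c\theta X_{ij}$, respectively. So for $\sigma'=(j',c')$,
$$\mathbb E_iu_\sigma h_{\sigma'}=\beta\theta^2cc'\rho_{jj'}+o(\theta^2).$$
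All these estimates are uniform in $\sigma$ and $\sigma'$. Therefore
$$\mathbb E_iD_i=\beta\theta^2\Big(\langle c^2\rangle-\iint cc'\rho_{jj'}\,w^{(i)}(d\sigma)\,w^{(i)}(d\sigma')\Big)+o(\theta^2)\Psi^{(i)}.$$

By (2.2),
$$cc'\rho_{jj'}\le\tfrac12(c^2+c'^2)\big(\rho_0+(1-\rho_0)\mathbf 1\{j=j'\}\big).$$
The expression in parentheses in $\mathbb E_iD_i$ is thus at least
$$(1-\rho_0)\big\langle c^2(1-w_j^{(i)})\big\rangle\ge\frac{1-\rho_0}{4L^2}\,\Gamma^{(i)}.$$
Summing over $i$ and using (5.3), we obtain
$$\mathbb ED\ge\frac{\beta(1-\rho_0)}{4L^2}x^2\,\mathbb E\Gamma-o(x^2)\mathbb E\Psi.\tag{5.4}$$

On the other hand, $D\le3Lx^2\Psi+3\sum_je^{B_j-Lx^2}$. Lemma 4.2 then gives $\mathbb ED\le3Lx^2\mathbb E\Psi+3e^{-2x^2}$. Comparing this with (5.4),
$$\mathbb E\Gamma\le\Big(\frac{12L^3}{(1-\rho_0)\beta}+o(1)\Big)\mathbb E\Psi+o(e^{-x^2}).$$
Insert this bound in (5.1). By (4.6), $e^{-x^2}=o(\mathbb P(\max_jT_j>x))$, and the first assertion follows.

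*Step 4: the Gaussian vector.* For fixed $p,R,x$, take $\mathcal N(0,R)$ observations and let the sample size tend to infinity. Then $W$ has the law of $Z$ and $V_j\to1$. Hence $\mathbb P(\max_jT_j>x)\to\mathbb P(\max_jZ_j>x)$, and $\mathbb E\Psi\to\mathbb E\Psi(Z)$ by bounded convergence.

Along the given sequence, choose these auxiliary sample sizes so large that (4.1) holds and both approximations have relative error $o(1)$. The first assertion now implies the second. ∎

### 5.2. Proof of Theorem 4.2

Taylor expansion and $R\to I_k$ give $\mathbb EF=1+o(\theta^2)$. So the right side of (4.3) is $e^{-(k/2+o(1))x^2}$. We also write $\mathbb Q$ for the law of $n$ independent tilted observations. Put
$$S_j=\sum_ig(b_jX_{ij})-\frac{x^2}2,\qquad\Lambda_j=\sum_i(b_j^2X_{ij}^2-\theta^2),\qquad D_j=\frac12(b_j\sqrt nV_j-x)^2.$$
Then $S_j+D_j=b_j\sqrt n(W_j-xV_j)$, so $\{T_j>x\}=\{S_j>-D_j\}$. Also $D_j\le\Lambda_j^2/(2x^2)$. For any event $E$,
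$$\mathbb P(E)=(\mathbb EF)^ne^{-\sum_jt_jx^2/2}\,\mathbb E_{\mathbb Q}(e^{-t\cdot S};E).\tag{5.5}$$

*Step 1: a local limit theorem.* We use the Fourier argument of Stone [18]. Under $\mathbb Q$, the vector $(g(b_j\xi_j))_j$ has covariance matrix $\theta^2(I_k+o(1))$ and third absolute moments $o(\theta^2)$. By (4.2), $\mathbb E_{\mathbb Q}S=o(x)$.

The characteristic function of the centered vector is therefore $1-(1+o(1))\theta^2|u|^2/2$, uniformly on compact sets of $u$. On each such set its modulus is eventually at most $e^{-\theta^2|u|^2/4}$.

Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and the substitution $u=v/x$ give
$$x^k\,\mathbb E_{\mathbb Q}h(S)\to(2\pi)^{-k/2}\int h.$$
They also give $\sup_z|\mathbb E_{\mathbb Q}h(S'-z)|\le Cx^{-k}$, where $S'$ is the sum over any fixed set of at least $n/3$ observations.

Take $h(z)=e^{iv\cdot z}h_0(z)$, with the strictly positive function $h_0(z)=\prod_jz_j^{-2}(\sin^2z_j+\sin^2\pi z_j)$. Lévy's continuity theorem, applied to the measures $x^kh_0(z)\mathbb Q(S\in dz)$, shows that $x^k\mathbb Q(S\in\cdot)$ converges vaguely to $(2\pi)^{-k/2}$ times Lebesgue measure. The choice $h=h_0$ also gives
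$$\sup_z\mathbb Q(S'\in z+[0,1]^k)\le Cx^{-k}.\tag{5.6}$$
Using (5.6) to control distant cubes, we conclude that for each fixed $v\ge0$,
$$x^k\,\mathbb E_{\mathbb Q}\Big(e^{-t\cdot S};\ \min_jS_j>-v\Big)\to(2\pi)^{-k/2}e^{kv}.\tag{5.7}$$
Since $D_j\ge0$, the case $v=0$ and (5.5) give the lower bound in (4.3).

*Step 2: the terms $D_j$ are negligible.* Let $\eta=1/(144k)$ and $G=\{\max_j|V_j-1|\le\eta\}$. By Lemma 4.2 with $u_j=1$,
$$\mathbb P\Big(\min_jT_j>x,\ G^c\Big)\le e^{-(k/2+\eta+o(1))x^2},$$
which is negligible in (4.3). On $G$, eventually $a:=\max_j|\Lambda_j|/x\le3\eta x$. Recall that $D_j\le a^2/2$.

Split the sample into two nearly equal halves. If $a>u$, then for some $j$ the part $\Lambda'_j$ of $\Lambda_j$ coming from one half satisfies $|\Lambda_j'|>ux/2$. Condition on that half, apply (5.6) to the other, and sum over unit cubes. For $u>0$ and $v\ge0$ this gives
$$x^k\,\mathbb E_{\mathbb Q}\Big(e^{-t\cdot S};\ \min_jS_j>-v,\ a>u\Big)\le Ce^{2kv}\varpi(u),\tag{5.8}$$
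where $\varpi(u)$ is the maximum of $\mathbb Q(|\Lambda'_j|>ux/2)$ over $j$ and the two halves.

The variable $\zeta=b_j^2\xi_j^2-\theta^2$ has $\mathbb E_{\mathbb Q}\zeta=o(x/n)$. It also satisfies $\mathbb E_{\mathbb Q}\zeta^2e^{|\zeta|/4}=o(\theta^2)$, because $y^4e^{y^2/4+t_jg(y)}\le C(1\wedge y^4)$. By Chebyshev's inequality, $\varpi(u)\to0$ for each fixed $u>0$. Furthermore,
$$\mathbb E_{\mathbb Q}e^{z\Lambda_j'}\le\exp\{o(x)|z|+o(x^2)z^2\}\qquad(|z|\le1/4).$$
The choice $z=\pm12ku/x$ shows that eventually $\varpi(u)\le2e^{-5ku^2}$ for all $1\le u\le3\eta x$.

Fix $\varepsilon\in(0,1)$. Apply (5.8) with $v=1/2$ on $\{\varepsilon<a\le1\}$. Apply it with $v=2u^2$ on $\{u<a\le u+1\}$, for each integer $1\le u\le3\eta x$. Each resulting bound tends to zero, and the latter bounds are dominated by the summable sequence $Ce^{-ku^2}$. Hence
$$x^k\,\mathbb E_{\mathbb Q}\Big(e^{-t\cdot S};\ \min_jT_j>x,\ G,\ a>\varepsilon\Big)\to0.$$
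On $\{a\le\varepsilon\}$, use (5.7) with $v=\varepsilon^2/2$. Letting $\varepsilon\to0$ gives the upper bound in (4.3). ∎

## 6. Proof of lemmas and propositions

### 6.1. Preliminary lemmas

*Proof of Lemma 4.1.* Parametrize $(t,b)$ by $z=(tb^2/\theta^2,\,b^2/\theta^2)\in[1/2,2]^2$, and put $f=e^{tg(b\xi_j)}$. Uniformly in $z$,
$$\mathbb Ef=1+O(\theta^2),\qquad\mathbb Eb\xi_jf=tb^2+O(\theta^{2+\tau}),\qquad\mathbb Eb^2\xi_j^2f=b^2+O(\theta^{2+\tau}).$$
Thus the continuous map $\Theta(z)=(\mathbb Eb\xi_jf,\ \mathbb Eb^2\xi_j^2f)/(\theta^2\mathbb Ef)$ is within $C\theta^\tau$ of the identity. For small $\theta$, Brouwer's theorem gives a fixed point of $z\mapsto(1,1)+z-\Theta(z)$ in the square. This point lies within $C\theta^\tau$ of $(1,1)$ and satisfies (4.4). ∎

*Proof of Lemma 4.2.* We use a truncation similar to that in [14, 17]. Taylor expansion gives
$$\log\mathbb E\exp\Big(\sum_{j\in J}u_jB_j\Big)=x^2\Big(\frac12\sum_{j,l\in J}u_ju_l\rho_{jl}+o(1)\Big),\tag{6.1}$$
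which includes the bound on $\mathbb Ee^{B_j}$.

Choose a constant $C_1$ with $\mathbb E(\xi_j^2\wedge C_1)\ge1-\eta$ for all $j$. Hoeffding's inequality gives $\mathbb P(V_j<1-\eta)\le e^{-n/C}$, which is eventually below $e^{-K'x^2}$.

The count $N_j=\#\{i:|\theta X_{ij}|>1\}$ is binomial with mean at most $\gamma n\theta^q=o(x^2)$. So eventually
$$\mathbb P(N_j\ge\eta^2x^2)\le\Big(\frac{e\,\mathbb EN_j}{\eta^2x^2}\Big)^{\eta^2x^2}\le e^{-K'x^2}.$$
By Cauchy–Schwarz, $xW_j-B_j\le N_j^{1/2}xV_j$. Outside an event of probability $2|J|e^{-K'x^2}$, the event in (4.5) therefore implies
$$B_j\ge(1-\eta)x^2V_j\ge(1-\eta)^2x^2(v_j\vee1)\qquad(j\in J).$$
Apply Markov's inequality with (6.1), take $K'$ large, and let $\eta\to0$. ∎

### 6.2. Proof of Proposition 4.1

Take the two samples independent, and replace $X_i$ by $Y_i$ one index at a time. At step $i$, the measure $w^{(i)}$ of Section 5.1 is common to the two hybrid samples. Relations (5.2) and (5.3) hold for both.

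Let $r$ be the integer with $r<q\le r+1$. By (5.2),
$$\Psi=1-(1-\Psi^{(i)})\sum_{k=0}^r(-U)^k-(1-\Psi)(-U)^{r+1}.\tag{6.2}$$
By Hölder's inequality, $\mathbb E_i|U|^{r+1}\le\langle\mathbb E_i|h|^{r+1}\rangle\le C\theta^q\Psi^{(i)}$. For $1\le k\le r$,
$$\mathbb E_iU^k=\int\mathbb E_i(h_{\sigma_1}\cdots h_{\sigma_k})\,w^{(i)}(d\sigma_1)\cdots w^{(i)}(d\sigma_k).$$

The product $h_{\sigma_1}\cdots h_{\sigma_k}$ is a function of $y=\theta(X_{ij_1},\dots,X_{ij_k})$ with uniformly bounded derivatives up to order $r+1$. It differs from its Taylor polynomial of degree $r$ by at most $C\min(|y|^r,|y|^{r+1})\le C|y|^q$. The first two moments of $X_i$ and $Y_i$ agree. So replacing $X_i$ by $Y_i$ changes the expectation of the product by at most
$$C\Big(\sum_{3\le m<q}\Delta_m\theta^m+\theta^q\Big)\le C\delta_n(x)/n.$$

Consequently, $\mathbb E\Psi$ changes by at most $Cn^{-1}\delta_n(x)\mathbb E\Psi^{(i)}$. By (5.3), eventually $\mathbb E\Psi^{(i)}\le2\mathbb E\Psi$ for both hybrids. Thus $\log\mathbb E\Psi$ changes by at most $C\delta_n(x)/n$. Summing over $i$ proves the first assertion.

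For the second, let $Y_i\sim\mathcal N(0,R)$, enlarging $\gamma$ if necessary. It remains to compare $\Psi(Y)$ with $\Psi(Z)$, where $Z=n^{-1/2}\sum_iY_i$. The latter is obtained by replacing, one $i$ at a time, the factors
$$1+h_\sigma=e^{\beta g(c\theta Y_{ij})}\qquad\text{by}\qquad 1+h_\sigma=e^{\beta(c\theta Y_{ij}-c^2\theta^2/2)}.$$
In both versions $\mathbb E_i|h_\sigma|^4\le C\theta^4$, so (5.2) and (5.3) remain valid. Gaussian third moments vanish. Hence, in both versions and for $k\le3$,
$$\mathbb E_i\prod_{l=1}^k(1+h_{\sigma_l})=1+\frac{\theta^2}2\Big(\beta^2\sum_{l,m}c_lc_m\rho_{j_lj_m}-\beta\sum_lc_l^2\Big)+O(\theta^4).$$
The expectations of $h_{\sigma_1}\cdots h_{\sigma_k}$ therefore agree up to $O(\theta^4)$. Using (6.2) with $r=3$, we get
$$|\log(\mathbb E\Psi(Y)/\mathbb E\Psi(Z))|\le Cn\theta^4\le C\delta_n(x),$$
since $q\le4$. ∎

### 6.3. Proof of Proposition 4.2

Let $\nu=3/(1-\rho_0)$ and $K_0=2\nu^2+2\nu+1$. For $0\le i\le n$, define
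$$H_{ij}=\sum_{m\le i}g(\theta X_{mj}),\qquad\Xi_i=\frac1p\sum_je^{\nu H_{ij}},\qquad\pi_{ij}=\frac{e^{\nu H_{ij}}}{p\,\Xi_i},\qquad O_i=\sum_j\pi_{ij}^2.$$
Then $\Xi_0=1$ and $\Xi_i=\Xi_{i-1}(1+U_i)$, where
$$U_i=\sum_j\pi_{i-1,j}\big(e^{\nu g(\theta X_{ij})}-1\big).$$
The variables $U_i$ are uniformly bounded. Conditionally on $X_1,\dots,X_{i-1}$, Taylor expansion and (2.2) give
$$\mathbb E_iU_i=\frac{(\nu^2-\nu)\theta^2}2+o(\theta^2),\qquad\mathbb E_iU_i^2\le\nu^2\theta^2\big(\rho_0+(1-\rho_0)O_{i-1}\big)+o(\theta^2),$$
and $\mathbb E_i|U_i|^3=o(\theta^2)$.

We also have
$$\Big|\log(1+U_i)-U_i+\frac{U_i^2}2\Big|\le C|U_i|^3+C\sum_j\pi_{i-1,j}|\theta X_{ij}|^q.$$
For $U_i\ge-1/2$ this is Taylor's formula. For $U_i<-1/2$ it follows from Jensen's inequality $\log(1+U_i)\ge\nu\sum_j\pi_{i-1,j}g(\theta X_{ij})$ and the bound $|g(y)|\le2(1+|y|^q)$. The right side has expectation $o(\theta^2)$.

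The martingale part of $\sum_{m\le i}(U_m-U_m^2/2)$ has variance $O(x^2)$. Since $\nu(1-\rho_0)=3$, we obtain
$$\log\Xi_i\ge\frac{\nu\theta^2}2\sum_{m=0}^{i-1}(2-3O_m)-e_i,\qquad\max_i\mathbb E|e_i|=o(x^2).\tag{6.3}$$

As $O_m\le1$, (6.3) shows that $\mathbb P(\Xi_i<e^{-\nu x^2})\to0$ uniformly in $i$. Also, eventually $\mathbb Ee^{2\nu H_{ij}}\le e^{2\nu^2x^2}$ for all $i,j$. Therefore
$$\mathbb EO_i\le\mathbb P(\Xi_i<e^{-\nu x^2})+p^{-1}e^{(2\nu+2\nu^2)x^2}\to0$$
uniformly in $i$. Returning to (6.3), we find
$$\max_jH_{nj}\ge\nu^{-1}\log\Xi_n\ge x^2-o_P(x^2).$$
If $H_{nj}>x^2/2$, then $W_j>x(1+V_j^2)/2\ge xV_j$, so $T_j>x$. This proves the first assertion. The second follows by taking Gaussian samples of sufficiently large size, as in Step 4 of Section 5.1. ∎

## References

[1] Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B* **76** 349–372.

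[2] Carmona, P. and Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* **124** 431–457.

[3] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

[4] Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[6] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623.

[7] Comets, F., Shiga, T. and Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* **9** 705–723.

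[8] de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

[9] Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* **48** 3643–3671.

[10] Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* **50** 673–697.

[11] Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

[12] Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. *Ann. Statist.* **32** 2679–2711.

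[13] Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* **42** 2003–2025.

[14] Qiu, J., Chen, S. X. and Shao, Q.-M. (2025). Self-normalized Cramér type moderate deviation theorem for Gaussian approximation. *Ann. Statist.* **53** 1319–1346.

[15] Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

[16] Shao, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.* **12** 385–398.

[17] Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** 2029–2079.

[18] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.

[19] Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

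[20] Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer, Berlin.

[21] Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *J. Theoret. Probab.* **24** 307–329.

[22] Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. Preprint, arXiv:2612.50355.

[23] High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. Preprint, arXiv:2612.33613.
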